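\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tEB}{\hat\theta^{EB}}
\newcommand{\tC}{\hat\theta^{*}}
\newcommand{\tML}{\hat\theta^{ML}}

\title{Exact regions of success for high dimensional discriminant rules
with empirical Bayes estimators of the mean vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear discriminant rule in high dimension depends heavily on how the
difference of the two mean vectors is estimated. Kim, Park and Park compared
four estimators when this difference has $[p^a]$ nonzero entries of size $p^b$,
and stated regions of $(a,b)$ in which each succeeds. Their theorem cannot be
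proved as stated. Its assertion about the kernel empirical Bayes estimator
(NPEB) is false on open sets, and two other assertions fail on boundary
segments. We give a short, self-contained derivation of the exact regions,
which proves each assertion wherever it is true. We also recover the intended
conclusion. Once the kernel score is multiplied by $1+h^2$, where $h$ is the
bandwidth, the NPEB has the same region as the nonparametric maximum likelihood
estimator (NPMLE). This region contains those of the sample mean and of hard
thresholding, and no permutation equivariant estimator has a larger one. The
proof rests on an exchange of two coordinates, Stein's identity and one second
moment calculation.

\medskip
\noindent{\bf Keywords}: High dimensional classification; Empirical Bayes;
Tweedie's formula; Stein's identity
\end{abstract}

\section{Introduction}

When features greatly outnumber observations, the noise in the sample means can
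reduce Fisher's linear discriminant rule to random guessing, even if the
covariance matrix is known. Thresholding removes this noise when the useful
features are few and strong. Empirical Bayes methods aim to work also when they
are many and weak.

In the terminology of \cite{efron}, these methods estimate either the marginal
density of the data ($f$-modeling) or the prior ($g$-modeling). The kernel
estimator of \cite{bg}, called NPEB, is of the first kind and was applied to
classification in \cite{gp}. The NPMLE is of the second kind; see
\cite{dz,pbp} for its use in classification. General risk bounds for the NPMLE
are obtained in \cite{jz,sg,cw} from metric entropy and a comparison of regret
with Hellinger distance.

The work closest to ours is that of Kim, Park and Park \cite{kpp}. Their
Theorem~1 says that the NPEB and NPMLE rules succeed wherever the sample mean or
hard thresholding does, and on further explicit regions. Three of its four
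assertions are taken from \cite{pbp}. The argument for the fourth, on the NPEB,
uses four Hoeffding bounds, two sequences of auxiliary variables and a risk
bound quoted from \cite{bg}. For the same sparse mean vectors, Ingster, Pouet
and Tsybakov \cite{ipt} had found the minimax classification boundary. With
weak signals it is $a+b=1/2$, and it is attained by summing the coordinates.
The region claimed for the NPEB in \cite{kpp} crosses this boundary.

We make two contributions. First, we determine the four regions exactly. This
disproves part of the theorem of \cite{kpp} and proves the remainder. Second,
we show that a variant of the NPEB, used in the simulations of
\cite[Section~4]{bg}, attains the boundary of \cite{ipt}, as does the NPMLE.
One argument handles both estimators. Each satisfies an equation built from
Stein's operator \cite{stein}, and one Cauchy--Schwarz inequality lets us
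replace the sum in that equation by a normal integral. We need no entropy
estimate and quote no risk bound. The only result taken from the literature is
that the NPMLE exists, is unique and has finitely many atoms.

Section~\ref{sec:rules} defines the estimators. Section~\ref{sec:asymp} states
the theorem and compares it with that of \cite{kpp}, and
Section~\ref{sec:concl} comments on its scope. The lemmas and the proof are in
the two appendices.

\section{Construction of discriminant rules}\label{sec:rules}

We use the asymptotic model of \cite{kpp}. The data have been decorrelated and
the group sizes $n_1,n_2$ are fixed, so the sample means
$\bar z_k\sim N_p(\mu_k,I_p/n_k)$, $k=1,2$, are independent. Here $\mu_1=0$,
while $\mu_2$ has its first $l=[p^a]$ entries equal to $p^b$ and the rest equal
to zero, with $0<a<1$. Put $a_n=(1/n_1+1/n_2)^{-1/2}$ and $\tau=a_np^b$. Then
\[
Y=a_n(\bar z_2-\bar z_1)=\theta+Z,\qquad Z\sim N_p(0,I_p),\qquad
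\theta_i=\tau\,1\{i\le l\}.
\]
We write $\phi,\Phi$ for the standard normal density and distribution function,
$\|\cdot\|$ for the Euclidean norm and $\one$ for the vector of ones.

\subsection{Estimation of mean vector}

The sample mean method (SM) estimates $\theta$ by $Y$. Hard thresholding (Hard)
uses $Y_i1\{|Y_i|>\lambda\}$. The level is not specified in \cite{kpp}; we
allow any $\lambda$ with $\sqrt{2\log p}\le\lambda\le p^{o(1)}$.

For $f$-modeling, let $h=1/\sqrt{\log p}$, $v=1+h^2$ and
$\hat f_h(y)=(ph)^{-1}\sum_{j=1}^p\phi\{(y-Y_j)/h\}$. Define
\begin{equation}\label{eq:kernel}
\tEB_i=Y_i+\frac{\hat f_h'(Y_i)}{\hat f_h(Y_i)},\qquad
\tC_i=Y_i+v\,\frac{\hat f_h'(Y_i)}{\hat f_h(Y_i)}.
\end{equation}
The first is the NPEB of \cite{kpp}. The second, which we call NPEB$^*$, is the
variant from \cite[Section~4]{bg}. It allows for the fact that kernel smoothing
raises the noise variance from $1$ to $v$.

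For $g$-modeling, let $\hat G$ maximize $\sum_j\log\int\phi(Y_j-u)\,dG(u)$ over
all distributions $G$ on $\mathbb R$. The maximizer exists, is unique and has
at most $p$ atoms \cite{lindsay}. With $\hat f(y)=\int\phi(y-u)\,d\hat G(u)$,
the NPMLE method uses the posterior mean
\[
\tML_i=Y_i+\hat f'(Y_i)/\hat f(Y_i).
\]
All five estimators are \emph{permutation equivariant}: permuting the entries
of $Y$ permutes the entries of the estimate in the same way.

\subsection{The rule and its criterion}

Given an estimate $\hat\theta$, a new observation $z$ is assigned to group~2
when $\hat\theta^\top\{z-(\bar z_1+\bar z_2)/2\}>0$. As in
\cite[equation (18)]{kpp}, the method succeeds at $(a,b)$ if
\begin{equation}\label{eq:V}
V(\hat\theta):=\frac{\theta^\top\hat\theta}{\|\hat\theta\|}
\overset{\mathrm p}{\longrightarrow}\infty\qquad(p\to\infty),
\end{equation}
where $V(0)=0$. Our $V$ is theirs multiplied by the constant $a_n$.

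\section{Asymptotic results}\label{sec:asymp}

For each method, let $\cR$ with the corresponding subscript be the set of
$(a,b)$, with $0<a<1$ and $b\ne0$, at which \eqref{eq:V} holds. Theorem~1 of
\cite{kpp} asserts that
\begin{equation}\label{eq:claimed}
\cR_{Hard}=C,\quad \cR_{SM}=D,\quad \cR_{NPEB}\supset A\cup C\cup D,\quad
\cR_{NPMLE}\supset B\cup C\cup D,
\end{equation}
where, within $0<a<1$,
\begin{align*}
A&=\{-1/4<b<0,\ 0\le a+2b\le 1/2\}, & B&=\{b<0,\ a+b\ge1/2\},\\
C&=\{b>0,\ a+2b\le1/2\}, & D&=\{b<0,\ a+2b\ge1/2\}.
\end{align*}
None of these sets meets the line $b=0$. The two equalities in
\eqref{eq:claimed} disregard the easy points with $b>0$ and $a+2b>1/2$. The
exact regions are as follows.

\begin{theorem}\label{thm:main}
Within $\{0<a<1,\ b\neq0\}$,
\begin{gather*}
\cR_{Hard}=\{b>0\},\qquad \cR_{SM}=\{a+2b>1/2\},\\
\cR_{NPEB^*}=\cR_{NPMLE}=\{b>0\}\cup\{a+b>1/2\},\\
\cR_{NPEB}=\{a+2b>1/2\}\cup\{a+2b=1/2,\ b>0\}.
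\end{gather*}
In particular, $\cR_{NPEB^*}$ and $\cR_{NPMLE}$ contain
$\cR_{Hard}\cup\cR_{SM}$. If $b<0$ and $a+b\le1/2$, then
$V(\hat\theta)=O_p(1)$ for every permutation equivariant $\hat\theta(Y)$.
\end{theorem}

\begin{proof}
This is given in Appendix~\ref{app:proof}.
\end{proof}

Table~\ref{tab:compare} shows what the theorem says about each assertion in
\eqref{eq:claimed}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
Assertion in \cite{kpp} & As stated & With NPEB$^*$ for NPEB\\ \hline
$\cR_{Hard}=C$ & true & \\
$\cR_{SM}=D$ & true except on $a+2b=1/2$ & \\
$\cR_{NPMLE}\supset C\cup D$ & true & \\
$\cR_{NPMLE}\supset B$ & true except on $a+b=1/2$ & \\
$\cR_{NPEB}\supset D$ & true except on $a+2b=1/2$ & true\\
$\cR_{NPEB}\supset C$ & false except on $a+2b=1/2$ & true\\
$\cR_{NPEB}\supset A$ & false at every point & true exactly where $a+b>1/2$\\
\hline
\end{tabular}
\caption{The assertions \eqref{eq:claimed} in the light of
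Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

No change of kernel, bandwidth or truncation can rescue all of $A$. For
example, $(0.4,-0.1)$ is an interior point of $A$, and Lemma~\ref{lem:swap}
alone shows that every equivariant estimator has $V=O_p(p^{-1/5})$ there.

The argument of \cite{kpp} breaks down in its bound on the denominator of $V$
(Step~2 of Claim~I, used again in Claim~II). It takes from
\cite[equation (45)]{bg} that $\tEB$ is within squared distance $o(p^\epsilon)$
of the oracle posterior mean for noise variance $v$. That posterior mean has
the form $y+vf'(y)/f(y)$, so it corresponds to $\tC$ and not to $\tEB$. Indeed,
\eqref{eq:kernel} gives
\begin{equation}\label{eq:link}
v\,\tEB=h^2Y+\tC .
\end{equation}
Thus $\tEB$ retains noise of squared length about $p/(\log p)^2$. This residual
multiple of $Y$ can already be seen in \cite[Example~1]{bg}.

\section{Concluding Remarks}\label{sec:concl}

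On the scale of the exponents $(a,b)$, $f$-modeling and $g$-modeling are
equally good and both are optimal among equivariant methods, provided the
factor $1+h^2$ is included. Without it, the NPEB improves on the sample mean
only along one segment. This does not conflict with the simulations of
\cite{kpp}. At $p=500$ the multiple of $Y$ left in $\tEB$ is
$h^2/v\approx0.14$, a substantial shrinkage that is nevertheless only
logarithmic in $p$.

Our analysis assumes exact decorrelation and the exact NPMLE. We have not
treated grid approximations to the NPMLE, or the empirical Bayes rules on the
line $b=0$.

\begin{thebibliography}{99}\small
\bibitem{ad} T.~W. Anderson and D.~A. Darling. Asymptotic theory of certain
``goodness of fit'' criteria based on stochastic processes.
\emph{Ann. Math. Statist.} 23 (1952), 193--212.
\bibitem{bg} L.~D. Brown and E. Greenshtein. Nonparametric empirical Bayes and
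compound decision approaches to estimation of a high-dimensional vector of
normal means. \emph{Ann. Statist.} 37 (2009), 1685--1704.
\bibitem{cw} J. Chen and Y. Wu. Sharp regret--Hellinger bounds and optimal
rates for Gaussian empirical Bayes via polynomial approximation.
arXiv:2605.02070 (2026).
\bibitem{dz} L.~H. Dicker and S.~D. Zhao. High-dimensional classification via
nonparametric empirical Bayes and maximum likelihood inference.
\emph{Biometrika} 103 (2016), 21--34.
\bibitem{efron} B. Efron. Two modeling strategies for empirical Bayes
estimation. \emph{Statist. Sci.} 29 (2014), 285--301.
\bibitem{gp} E. Greenshtein and J. Park. Application of non parametric
empirical Bayes estimation to high dimensional classification.
\emph{J. Mach. Learn. Res.} 10 (2009), 1687--1704.
\bibitem{ipt} Yu.~I. Ingster, C. Pouet and A.~B. Tsybakov. Sparse
classification boundaries. arXiv:0903.4807 (2009).
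\bibitem{jz} W. Jiang and C.-H. Zhang. General maximum likelihood empirical
Bayes estimation of normal means. \emph{Ann. Statist.} 37 (2009), 1647--1684.
\bibitem{kpp} J. Kim, J. Park and H. Park. High dimensional discriminant rules
with shrinkage estimators of the covariance matrix and mean vector.
arXiv:2211.15063. All references are to the text dated November 2022.
\bibitem{lindsay} B.~G. Lindsay. The geometry of mixture likelihoods, Parts I
and II. \emph{Ann. Statist.} 11 (1983), 86--94 and 783--792.
\bibitem{pbp} H. Park, S. Baek and J. Park. High-dimensional linear
discriminant analysis using nonparametric methods.
\emph{J. Multivariate Anal.} 188 (2022), 104836.
\bibitem{ritov} Y. Ritov. No need for an oracle: the nonparametric maximum
likelihood decision in the compound decision problem is minimax.
\emph{Statist. Sci.} 39 (2024).
\bibitem{sg} S. Saha and A. Guntuboyina. On the nonparametric maximum
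likelihood estimator for Gaussian location mixture densities with application
to Gaussian denoising. \emph{Ann. Statist.} 48 (2020), 738--762.
\bibitem{stein} C.~M. Stein. Estimation of the mean of a multivariate normal
distribution. \emph{Ann. Statist.} 9 (1981), 1135--1151.
\end{thebibliography}

\appendix

\section{Lemmas for Theorem 1}

Throughout, $(a,b)$ is fixed, $p$ is large and $\lesssim$ hides absolute
constants. Put $L=2\sqrt{\log p}=2/h$. The event
$\cE=\{\max_i|Z_i|\le L-1\}$ has probability tending to one.

To treat weak and strong signals together, we single out a set $J$ of
coordinates that look like a sample from $N(m,1)$:
\[
J=\{1,\dots,p\},\ m=l\tau/p\quad\text{if }b<0;\qquad
J=\{l+1,\dots,p\},\ m=0\quad\text{if }b>0.
\]
Let $N=|J|$, $\rho=m\sqrt p$, $X_j=Y_j-m$ and $\xi_j=\theta_j-m$. For $b<0$,
$\rho$ is of exact order $p^{a+b-1/2}$. In both cases,
\begin{equation}\label{eq:xi}
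\sum_{j\in J}\xi_j=0,\qquad \sum_{j\in J}\xi_j^2\le\tau\rho\sqrt N,\qquad
\max_{j\in J}|\xi_j|\le 1/L.
\end{equation}
On $\cE$ we have $|X_j|\le L$ for $j\in J$, and $|X_j-\tau|\le L$ for
$j\notin J$.

Write $\|g\|_\phi^2=\int g^2\phi$, and let $\cS g(x)=xg(x)-g'(x)$ be Stein's
operator. For smooth functions whose derivatives grow at most polynomially,
integration by parts gives $\int f\,(\cS g)\,\phi=\int f'g\,\phi$. Taking
$f=1$, and then $f=\cS g$ with $(\cS g)'=g+\cS(g')$, we get
\begin{equation}\label{eq:stein}
\int(\cS g)\,\phi=0,\qquad \|\cS g\|_\phi^2=\|g\|_\phi^2+\|g'\|_\phi^2 .
\end{equation}

The first lemma gives the impossibility result. Applied to an estimation error,
it also yields the positive results for weak signals.

\begin{lemma}\label{lem:swap}
If $b<0$ and $r=r(Y)\in\mathbb R^p$ is permutation equivariant, then
$|\theta^\top r|=O_p(\rho)\,\|r\|$.
\end{lemma}

\begin{proof}
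Let $u=r/\|r\|$ if $r\neq0$ and $\max_k|Y_k|\le L$, and let $u=0$ otherwise.
Then $u$ is equivariant. On $[-L,L]^p$, exchanging $y_i$ and $y_j$ multiplies
the density of $Y$ by
$\exp\{(\theta_i-\theta_j)(y_j-y_i)\}\le e^{2\tau L}\le2$. Hence
$Eu_i^2\le2Eu_j^2$, and averaging over $j$ gives $Eu_i^2\le2/p$. Therefore
$E|\theta^\top u|\le l\tau\sqrt{2/p}=\sqrt2\,\rho$. Finally, $r=\|r\|u$ on
$\cE$.
\end{proof}

The next lemma uses a weighted discrepancy of the type introduced in \cite{ad}.
It holds for all $g$ at once, so $g$ may depend on the data.

\begin{lemma}\label{lem:disc}
There is a random variable $\kappa\ge1$ with $\kappa=O_p(L+\tau\rho)$ such
that, for all smooth $g$ with $g'$ of at most polynomial growth,
\[
\Big|\sum_{j\in J}g(X_j)-N\int g\phi\Big|\le\kappa\sqrt N\,\|g'\|_\phi .
\]
\end{lemma}

\begin{proof}
Let $W(x)=\#\{j\in J:X_j\le x\}-N\Phi(x)$. The left side equals $|\int g'W|$,
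so by the Cauchy--Schwarz inequality we may take
$\kappa^2=1+\int W^2/(N\phi)$. To bound the integral we use
$\Phi(-|x|)\le2\phi(x)$ and
\begin{equation}\label{eq:shift}
\phi(x-\xi)\le e\,\phi(x)\qquad(|x|\le L,\ |\xi|\le1/L).
\end{equation}
On $\cE$ we have $|W(x)|=N\Phi(-|x|)$ for $|x|>L$, so this range contributes at
most $8N\Phi(-L)\le1$. For $|x|\le L$, independence, Taylor's formula and
\eqref{eq:xi} give
\begin{align*}
\operatorname{Var}W(x)&\le\sum_{j\in J}\Phi(-|x-\xi_j|)\lesssim N\phi(x),\\
|EW(x)|&=\Big|\sum_{j\in J}\{\Phi(x-\xi_j)-\Phi(x)+\xi_j\phi(x)\}\Big|
\lesssim\tau\rho\sqrt N\,(1+|x|)\phi(x).
\end{align*}
Thus $E\int_{-L}^LW^2/(N\phi)\lesssim L+\tau^2\rho^2$, and Markov's inequality
finishes the proof.
\end{proof}

We also need some standard facts from \cite{lindsay,jz}, whose proofs we
include.

\begin{lemma}\label{lem:basic}
Every atom of $\hat G$ maximizes
$H(u)=p^{-1}\sum_j\phi(Y_j-u)/\hat f(Y_j)$. Moreover, $|\tC_i-Y_i|\le L^2$ and
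$|\tML_i-Y_i|\le L^2$ for all $i$.
\end{lemma}

\begin{proof}
Differentiating the log likelihood along $(1-\epsilon)\hat G+\epsilon\delta_u$
at $\epsilon=0$ gives $H(u)\le1$. Since $\int H\,d\hat G=1$, equality holds at
every atom. From $H(Y_i)\le1$, and from the term $j=i$ of $\hat f_h$, we obtain
\begin{equation}\label{eq:floor}
\hat f(Y_i)\ge\phi(0)/p,\qquad h\hat f_h(Y_i)\ge\phi(0)/p .
\end{equation}
For any mixture $f(y)=\int\sigma^{-1}\phi\{(y-u)/\sigma\}\,dG(u)$, the number
$\sigma f'(y)/f(y)$ is the posterior mean of $(u-y)/\sigma$. Jensen's
inequality therefore gives
$\exp[\{\sigma f'(y)/f(y)\}^2/2]\le\phi(0)/\{\sigma f(y)\}$. By
\eqref{eq:floor}, $|\tML_i-Y_i|\le\sqrt{2\log p}$ and
$|\tC_i-Y_i|\le v\sqrt{2\log p}/h$. Both are at most $L^2$.
\end{proof}

The last two lemmas show that both estimators are nearly constant on $J$. In
each, we find a function $g$ whose sum over $J$ is negligible and whose normal
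integral, by \eqref{eq:stein}, measures the error. Lemma~\ref{lem:disc} then
bounds that error.

\begin{lemma}\label{lem:kernel}
$\sum_{i\in J}(\tC_i-m)^2=O_p(L^8)\,\kappa^2$.
\end{lemma}

\begin{proof}
Work on $\cE$ and fix $i\in J$. Put $y=X_i$, $d=\tC_i-m$,
$K(x)=\phi\{(x-y)/h\}$ and
\[
g(x)=\{d-y-v(x-y)/h^2\}K(x)=dK(x)-\cS K(x).
\]
The second equality is where $v=1+h^2$ is needed. By \eqref{eq:stein},
\[
\Big|\int g\phi\Big|=|d|\int K\phi
=|d|\,\frac{h}{\sqrt v}\,\phi\Big(\frac y{\sqrt v}\Big)\ge\frac{|d|\phi(y)}L .
\]
Definition \eqref{eq:kernel} says that $\sum_{j=1}^pg(X_j)=0$, and
Lemma~\ref{lem:basic} gives $|d-y|\le L^2$. Indices $j\notin J$ occur only when
$b>0$. They satisfy $X_j-y\ge\tau-2L$, so $g(X_j)$ is smaller than any power of
$1/p$. As $\phi(y)\ge\phi(L)=\phi(0)/p^2$, it follows that
\[
\Big|\sum_{j\in J}g(X_j)\Big|\le1/p\lesssim\sqrt{\phi(y)} .
\]
Next, $|g'(y+hz)|\lesssim L^3(1+z^2)\phi(z)$, and
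$\phi(y+hz)\le e^{2|z|}\phi(y)$ because $h|y|\le2$. Hence
$\|g'\|_\phi^2\lesssim hL^6\phi(y)\lesssim L^5\phi(y)$. Lemma~\ref{lem:disc}
now gives $N|d|\phi(y)/L\lesssim\kappa\sqrt{NL^5\phi(y)}$, that is,
\[
(\tC_i-m)^2\lesssim\frac{L^7\kappa^2}{N\phi(X_i)} .
\]
By \eqref{eq:shift}, $E[1\{|X_i|\le L\}/\phi(X_i)]\le2eL$. So
$\sum_{i\in J}1/\{N\phi(X_i)\}=O_p(L)$, and the lemma follows.
\end{proof}

For the NPMLE, the function $g$ comes from the likelihood equations; see
\cite{ritov} for an earlier link between the NPMLE and Stein's identity.
Inequality \eqref{eq:bernstein} below bounds a derivative by the function
itself. Bounds of this kind are central in \cite{jz,cw}. Here one integration
by parts suffices, because we compare only with a point mass.

\begin{lemma}\label{lem:npmle}
On $\cE$, $\sum_{i\in J}(\tML_i-m)^2\lesssim L^4\kappa^2$.
\end{lemma}

\begin{proof}
Translate $\hat G$, $\hat f$ and $H$ by $-m$, so that they refer to the data
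$X$. By Lemma~\ref{lem:basic}, $H'(u)=0$ and $H''(u)\le0$ at each atom $u$.
Since $\phi''>0$ outside $[-1,1]$, each atom is within distance $1$ of some
$X_j$. So the atoms lie in $I=[-2L,2L]$ or, only when $b>0$, in $\tau+I$.

Let $w_j$ be the posterior probability of $I$ given $X_j$. If $b<0$, all $w_j$
equal $1$. If $b>0$, then \eqref{eq:floor} gives
\begin{equation}\label{eq:w}
|w_j-1\{j\in J\}|\le p\,e^{-(\tau-3L)^2/2},
\end{equation}
which is smaller than any power of $1/p$. In particular $\hat G(I)>0$.

Let $t(x)$ be the posterior mean at $x$ under $\hat G$ conditioned on $I$. Then
$|\tML_i-m-t(X_i)|\le1/p$ for $i\in J$, so it suffices to bound
$\sum_{i\in J}t(X_i)^2$. The derivatives $t'$ and $t''$ are the variance and
third central moment of the same posterior. Thus $|t|\le2L$, $0\le t'\le4L^2$
and $|t''|\le4Lt'$. By \eqref{eq:stein},
$\|\cS(t')\|_\phi\le5L\|t'\|_\phi$. Since
$\|t'\|_\phi^2=\int t\,\cS(t')\,\phi\le\|t\|_\phi\|\cS(t')\|_\phi$, we get
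\begin{equation}\label{eq:bernstein}
\|t'\|_\phi\le5L\|t\|_\phi .
\end{equation}
Put $g=t^2-\cS t$, so that $g'=2tt'-t-\cS(t')$. The preceding bounds give
\[
\|(t^2)'\|_\phi\le20L^2\|t\|_\phi,\qquad \|g'\|_\phi\le46L^2\|t\|_\phi .
\]
The posterior second moment is $t^2+t'$, and $H'$ vanishes at the atoms.
Therefore
\[
0=-p\int_IuH'(u)\,d\hat G(u)
=\sum_{j=1}^p\int_I(u^2-X_ju)\frac{\phi(X_j-u)}{\hat f(X_j)}\,d\hat G(u)
=\sum_{j=1}^pw_j\,g(X_j).
\]
As $|g(X_j)|\lesssim L(L+\tau)$, our estimates of $w_j$ yield
$|\sum_{j\in J}g(X_j)|\le1$. Set $T=\sqrt N\|t\|_\phi$. Then
$N\int g\phi=T^2$ by \eqref{eq:stein}. Lemma~\ref{lem:disc} applied to $g$
gives $T^2\le1+46L^2\kappa T$, so $T\le47L^2\kappa$. Applied to $t^2$, it gives
\[
\sum_{i\in J}t(X_i)^2\le T^2+20L^2\kappa T\lesssim L^4\kappa^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem 1}\label{app:proof}

Let $s=\|\theta\|=\tau\sqrt l$, so that $s^2$ is of exact order $p^{a+2b}$. If
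$b<0$ and $a+b\le1/2$, then $\rho=O(1)$, and Lemma~\ref{lem:swap} gives the
last assertion of the theorem. The regions are identified in three claims.

\subsection*{Claim I: $\cR_{NPEB^*}=\cR_{NPMLE}=\{b>0\}\cup\{a+b>1/2\}$}

We have just shown failure outside this set. Let $\hat\theta$ be $\tC$ or
$\tML$. By Lemmas~\ref{lem:disc}, \ref{lem:kernel} and \ref{lem:npmle},
\begin{equation}\label{eq:bulk}
\Big\{\sum_{i\in J}(\hat\theta_i-m)^2\Big\}^{1/2}=O_p(L^5+L^4\tau\rho).
\end{equation}

Suppose $b>0$, so that $m=\rho=0$. On $\cE$, Lemma~\ref{lem:basic} gives
$|\hat\theta_i-\theta_i|\le2L^2$ for $i\le l$. Together with \eqref{eq:bulk},
this yields
\begin{equation}\label{eq:strong}
\|\hat\theta-\theta\|=O_p(L^2\sqrt l+L^5)=o_p(s).
\end{equation}
Hence $V(\hat\theta)=s\{1+o_p(1)\}$, which diverges.

Suppose $b<0$ and $a+b>1/2$. Then \eqref{eq:bulk} says that the equivariant
vector $r=\hat\theta-m\one$ has $\|r\|=o_p(\rho)$. By Lemma~\ref{lem:swap},
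$\theta^\top r=o_p(\rho^2)$. Since $\theta^\top(m\one)=\rho^2$ and
$\|m\one\|=\rho$, we obtain $V(\hat\theta)=\rho\{1+o_p(1)\}$, which diverges.

\subsection*{Claim II: $\cR_{Hard}=\{b>0\}$ and $\cR_{SM}=\{a+2b>1/2\}$}

Since $p\Phi(-\lambda)\to0$, thresholding removes all coordinates $i>l$ with
probability tending to one. If $b<0$, it also removes the others, because
$l\,\Phi(\tau-\lambda)\le p^{a-1+o(1)}$. In that case $V=0$ with probability
tending to one. If $b>0$, it keeps the first $l$ coordinates on $\cE$. The
error then has norm $O_p(\sqrt l)=o_p(s)$, so $V=s\{1+o_p(1)\}$ diverges.

For any deterministic $c=c_p\in(0,1]$, we have
$\theta^\top(\theta+cZ)=s^2+O_p(s)$ and
$\|\theta+cZ\|^2=(s^2+c^2p)\{1+o_p(1)\}$. Therefore
\begin{equation}\label{eq:linear}
V(\theta+cZ)=\frac{s^2}{\sqrt{s^2+c^2p}}\{1+o_p(1)\}+O_p(1).
\end{equation}
The sample mean is the case $c=1$. The right side then diverges if $a+2b>1/2$
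and is $O_p(1)$ otherwise.

\subsection*{Claim III: $\cR_{NPEB}=\cR_{SM}\cup\{a+2b=1/2,\ b>0\}$}

We use \eqref{eq:link} and the invariance of $V$ under positive scaling.

If $b>0$, then \eqref{eq:strong} gives $v\tEB=\theta+h^2Z+r$ with
$\|r\|=o_p(s)$. The vector $r$ changes the numerator of $V$ by $o_p(s^2)$ and
the denominator by $o_p(s)$. So $V(\tEB)$ has the expansion \eqref{eq:linear}
with $c=1/\log p$. It diverges if $a+2b\ge1/2$ and is $O_p(1)$ otherwise.

If $b<0$, then $vh^{-2}\tEB=Y+r$ with $r=h^{-2}\tC$. Recall that
$\rho=m\sqrt p$ and $\rho^2=s^2l/p$, where $m$ and $l/p$ decay like powers of
$p$. By \eqref{eq:bulk} and Lemma~\ref{lem:swap},
\[
\|r\|=O_p(L^2\rho+L^7)=o_p(\sqrt p),\qquad
\theta^\top r=O_p(L^2\rho^2+L^7\rho)=o_p(s^2+\sqrt p).
\]
So $V(\tEB)$ has the expansion \eqref{eq:linear} with $c=1$, and it diverges
exactly when $a+2b>1/2$. This completes the proof of Theorem~\ref{thm:main}.
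\qed

\end{document}
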